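# WORST-CASE RATES OF PARALLEL BLOCK GAUSS-SEIDEL METHODS FOR TRAFFIC ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A traffic assignment problem with $k$ commodities can be solved by cycling through groups of $M$ commodities and minimizing a separable approximation with scale factor $\sigma$. We determine the worst-case rate of this method of Chen and Meyer, with exact subproblem solutions and fixed $\sigma$, for delays of degree at most $p$ with nonnegative coefficients. Suppose that every improving step is accepted and that $\sigma\ge M$ (a constant multiple of $M$ if the data lag by one step). For all but small $k$, the worst relative error after $T$ sweeps is then $\Theta(\min\{1,(k/\sigma+\sigma)/T\})$, with constants depending only on $p$. Ordinary block Gauss-Seidel therefore needs order $k/\varepsilon$ sweeps, while a hybrid on $\sqrt k$ processors needs order $\sqrt k/\varepsilon$.

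For $\sigma=O(M)$ we also construct networks on which the objective stays at nearly $(p+1)^{p+1}$ times the optimum for $\Omega(\min\{k/M,\rho_0^{-1/2}\})$ sweeps, where $\rho_0$ is the threshold of the ratio check. For ordinary block Gauss-Seidel with $\rho_0=0$, started within a constant factor of the optimum, both the factor and the duration are best possible. In all lower bounds, the starting point and the order of the commodities are part of the example.

## 1. INTRODUCTION

Large traffic equilibria are commonly computed a few origins at a time, since the flows from different origins interact only through the objective [Bar-Gera 02], [Zhang et al. 26]. A family of such methods was proposed in [Chen and Meyer 87]. It runs from a sequential block Gauss-Seidel method (BGS), through a hybrid on $M$ processors (PBGS), to a parallel block Jacobi method (PBJ). The convergence theorem of that paper gives no rate. Its authors expect a sweep to achieve more when $M$ is small, because the subproblems then use fresher data.

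We find the best rate that can be guaranteed independently of the network when the subproblems are solved exactly. With the scale factor a suitable multiple of $M$, the worst-case number of sweeps is proportional to $k/M+M$. It *decreases* as processors are added, until there are about $\sqrt k$ of them. We also find how large the error can remain. With delays of degree at most four, BGS can stay at nearly 3125 times the optimum for a number of sweeps proportional to $k$.

Rates of order $1/T$ for cyclic block methods are proved in [Beck and Tetruashvili 13] and [Hong et al. 17]. Their constants involve Lipschitz constants and the size of a level set. Our upper bound follows their plan of comparing the error with the decrease in one sweep, but it uses the nonnegativity of flows to remove all dependence on the network.

The closest lower bound is that of [Sun and Ye 21], for cyclic coordinate descent on a quadratic with equal off-diagonal entries. We use their matrix for horizons $T$ beyond order $k^2/\sigma$, and like them we follow a complex eigenvector. Shorter horizons, including those with constant relative error, are handled by a different matrix. Cyclic methods that take short steps on an exponential potential behave much better [Radzik 97], [Kolmogorov 26], and our bounds do not apply to them.

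The number $(p+1)^{p+1}$ is known as the worst ratio of total travel times after *one* greedy pass of infinitesimal users [Vinci 16]; see also [Farzad et al. 08]. In submodular games with finite action sets, further passes need not improve on the first [Konda et al. 24]. Long inefficient best-response sequences for unsplittable players, under schedules that are not cyclic, are built in [Fanelli et al. 11]. Our second construction shares two devices with theirs: levels that block each other's good routes, and an auxiliary mechanism that turns ties into improvements. With splittable flows every move uses up a definite part of the objective, so the mechanism must be efficient enough to last for order $k$ sweeps.

Section 2 defines the problems and the algorithm. Section 3 gives the examples for the sequential method, and section 4 treats the parallel methods and proves the matching upper bound. Section 5 lists open questions.

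## 2. TRAFFIC ASSIGNMENT PROBLEMS

### 2.1. FORMULATION

Commodity $q=1,\dots,k$ has a flow vector $x_q\in\Omega_q:=\{x_q\ge0 \mid Ax_q=b_q\}$, where $A$ is the node-arc matrix of a directed network. The *load* is $t=\sum_qx_q$, and the problem is

$$\min\ f(x):=F(t):=\sum_j f_j(t_j),\qquad f_j(z)=\int_0^z c_j(\omega)\,d\omega .$$

The problem has *degree* $p\ge1$ if each delay $c_j$ is a nonnegative combination of powers $z^r$ with $r=0$ or $1\le r\le p$. After subdividing arcs we may assume that $c_j(z)=a_jz^{p_j}$. Then $zc_j(z)\le(p+1)f_j(z)$ for $z\ge0$.

Scaled approximations may evaluate $c_j$ at negative arguments, so for $p_j\ge1$ we extend $c_j$ as an odd function. An arc with zero delay is called a *connector*.

### 2.2. NOTATION

We write

- $x^*,t^*,f^*$ for an optimal solution, its load and its value;
- $x^i,t^i$ for the flows and loads after minor iteration $i$, with $t^i:=t^0$ for $i<0$;
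- $f^0:=f(x^0)$, assumed positive;
- $s:=k/M$ for the number of groups, each containing $M$ commodities;
- $\Lambda:=(p+1)^{p+1}$.

A *sweep* consists of $s$ minor iterations. The scale factor $\sigma\ge1$ and the threshold $\rho_0\ge0$ are fixed.

**Algorithm**

**step 1:** (start) Take a feasible $x^0$ and set $i=1$.

**step 2:** (solve subproblems) Let $u^i=t^{i-1}$ (*no lag*) or $u^i=t^{i-2}$ (*lag*, which requires $s\ge2$). For each $q$ in the next group in cyclic order, find $d_q$ minimizing

$$h^S(d):=\frac1\sigma\big[F(u^i+\sigma d)-F(u^i)\big]\quad\text{subject to } x_q^{i-1}+d\in\Omega_q .$$

**step 3:** (ratio check) Let $\Delta^i=\sum_q d_q$. Apply the changes if $F(t^{i-1})-F(t^{i-1}+\Delta^i)>\rho_0|\theta|$, and otherwise put $x^i=x^{i-1}$. Increase $i$ and go to step 2.

Here $\theta$ is the optimal change in the linearized objective at some earlier iterate, over any trust region. We use only the bound

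$$|\theta|\le\langle c(t),t\rangle\le(p+1)f^0, \tag{2.1}$$

where $t$ is the load at that iterate. BGS is the case $M=1$ without lag, and it is *ordinary* if $\sigma=1$. PBJ is the case $M=k$, and PBGS is the version with lag.

**Remarks**

The implementation in [Chen and Meyer 87] replaces $h^S$ by a piecewise-linear function on a trust region and allows $\sigma$ to vary. Our theorems concern the exact subproblem with fixed $\sigma$.

Call $c_j(u^i_j+\sigma d_j)$ the *price* of arc $j$. A feasible $d$ solves the subproblem exactly when the new flow has minimum cost at these prices. In our examples each commodity has one destination. It then suffices that no cycle has negative price and that the new flow uses only cheapest simple paths.

Every arc in our examples is a connector or has strictly convex $f_j$. All solutions of a subproblem therefore agree off the connectors, and ties have no effect.

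## 3. THE SEQUENTIAL METHOD

Throughout this section the algorithm is BGS with $\rho_0=0$.

### 3.1. LOWER BOUNDS ON THE RATE

Take a network with delays $a_jz$ in which each commodity has one route, and make two copies of it. Commodity $q$ has demand 4, and connectors join its own origin and destination to its route in each copy. It sends $2+y_q$ through one copy and $2-y_q$ through the other.

Let $H_{qr}$ be the sum of $a_j$ over the arcs shared by routes $q$ and $r$ in one copy. Then

$$f=f^*+y^THy,\qquad f^*=4\sum_{q,r}H_{qr}.$$

Since $|y_q|\le2$, we have $f\le2f^*$. The two routes of $q$ have equal prices when $y_q$ changes by

$$d=-\frac{(Hy)_q}{\sigma H_{qq}} . \tag{3.1}$$

This is the BGS step, provided that it is feasible and no cycle has negative price. It lowers $y^THy$ by $(2\sigma-1)H_{qq}d^2$.

**Lemma 3.1** There are absolute constants $k_0\ge2$ and $C$ with the following property. For $k\ge k_0$, $\sigma\ge1$ and $T\ge1$, there is a problem with $k$ commodities, $O(k)$ arcs and linear delays, and a start with $f^0\le2f^*$, such that after $T$ sweeps

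$$f-f^*\ge \frac{f^0}{C}\min\Big\{1,\frac{k}{\sigma T}\Big\}.$$

**Proof:** We double one of two networks.

(a) A directed cycle of $k$ arcs, each with slope $\beta=1/(k-2\nu)$, where $1\le\nu\le k/4$. Route $q$ omits the arcs $q,\dots,q+\nu-1$.

(b) One common arc of slope 1, followed by a private arc of slope $\beta\le1$ for each commodity. Here we put $\nu=1$.

In both cases, with commodity indices taken modulo $k$,

$$H_m:=H_{q,q+m}=1+\beta\big(\nu-\min\{m,k-m\}\big)_+\le2\qquad(0\le m\le k).$$

Put $g=\beta\nu^2/k$, so that $\sum_{m=1}^k(H_m-1)=gk$. Let $g_0=\epsilon_0\min\{1,k/(\sigma T)\}$ for a small absolute constant $\epsilon_0$. If $g_0\le1/k$, use (b) with $\beta=g_0k$. Otherwise use (a) with $\nu=\lceil k\sqrt{g_0}\rceil$. In either case $g_0\le g\le8g_0$.

We first study (3.1) for complex $y$, without constraints. The value $y^{(i)}$ assigned at step $i$ satisfies

$$\sigma H_0\big(y^{(i)}-y^{(i-k)}\big)+\sum_{m=1}^kH_my^{(i-m)}=0 .$$

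Let $\zeta=2\pi\sqrt{-1}+z$ with $|z|\le1/2$, and let $\xi=e^{\zeta/k}$. Then $y^{(i)}=\xi^{-i}$ is a solution if

$$(e^z-1)\Big[\frac{\xi}{\xi-1}-\sigma H_0\Big]+\sum_{m=1}^k(H_m-1)\xi^m=0. \tag{3.2}$$

We have $\xi/(\xi-1)=k/\zeta+O(1)$ and $|\mathrm{Im}(1/\zeta)|>1/7$. For large $k$ the bracket therefore has modulus at least $k/8$, whatever $\sigma$ is. Also $|e^z-1|\ge|z|/2$, and the last sum has modulus less than $2gk$. By Rouché's theorem on the circle $|z|=32g$, equation (3.2) has a root with $|z|<32g$.

The corresponding initial vector $y$ has consecutive entries $\xi^{k-1},\dots,\xi,1$, and each sweep multiplies it by $e^{-z}$. Its energy is

$$\bar y^THy=\Big|\sum_qy_q\Big|^2+\beta\sum_W\Big|\sum_{q\in W}y_q\Big|^2,$$

where $W$ ranges over the cyclic intervals of length $\nu$. At least $k/2$ of these do not wrap around. In each of them the terms have modulus at least $e^{-1/2}$, and their arguments lie in an interval of length $1.7$, so their sum has modulus at least $\nu/3$. Hence the energy is at least $gk^2/18$.

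Each step of the first sweep has $|d|\le128g$, so that sweep lowers the energy by $O(\sigma kg^2)$. It follows that

$$1-O(\sigma g/k)\le|e^{-z}|^2\le1 .$$

For small $\epsilon_0$, at least half of the energy remains after $T$ sweeps.

The real and imaginary parts of this trajectory both obey (3.1), and their energies add up to its energy. Their entries never exceed $e^{1/2}<5/3$ in modulus, so every route carries at least $1/3$. In case (a), each cycle has price at least $\beta(k-\nu)(k/3-128\sigma g)>0$. Both parts are thus trajectories of BGS. One of them has $f-f^*\ge gk^2/72$ after $T$ sweeps, while $f^0\le16k^2$. □

A large scale factor weakens this bound, but it is slow for another reason.

**Lemma 3.2** For $\sigma\ge1$ and $T\ge1$ there is a problem with two commodities and linear delays, and a start with $f^0\le2f^*$, such that after $T$ sweeps

$$f-f^*\ge \frac{f^0}{C}\min\Big\{1,\frac\sigma T\Big\},$$

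where $C$ is an absolute constant. The same holds if the two commodities are updated simultaneously.

**Proof:** Use network (b) with $\beta=\frac14\min\{1,\sigma/T\}$, so that $f^0\le36$. The sequence $y^{(i)}=(-\lambda)^i$ obeys (3.1) if

$$\sigma(1+\beta)(\lambda^2-1)-\lambda+1+\beta=0 .$$

The left side is positive at $\lambda=1$ and nonpositive at $\lambda=1-2\beta/\sigma$. There is therefore a root with $1-1/(2T)\le\lambda<1$. The start $(-1/\lambda,1)$ is feasible, and after $T$ sweeps $y^THy\ge\beta\lambda^{4T}\ge\beta/16$.

For simultaneous updates, start at $(-1,1)$. Each sweep multiplies $y$ by $1-\beta/(\sigma+\sigma\beta)\ge1-1/(4T)$, and the same bound follows. □

### 3.2. A LONG PLATEAU

The preceding examples stay within a factor of two of the optimum. The next one stays much higher, and each of its steps makes enough progress to pass a ratio check.

The idea is to let a gap in the traffic travel around a congested ring road. When a commodity's turn comes, the gap has just reached one of its routes. That route appears $p+1$ times cheaper than it is when full, so the commodity takes it and passes up a much better bypass. A second ring, the *wheel*, supplies the small incentive that keeps the gap moving.

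**Theorem 3.3** Let $p\ge1$, $0<\delta<1$ and $\bar\sigma\ge1$. There is a constant $C=C(p,\delta,\bar\sigma)$ with the following property. For $k\ge C$ and $1\le\sigma\le\bar\sigma$, there is a problem of degree $p$ with at most $k$ commodities and $Ck$ arcs, and a start with $f^0\le Cf^*$, such that during the first $\lfloor k/C\rfloor$ sweeps

(i) $f(x^i)\ge(\Lambda-\delta)f^*$;

(ii) every minor iteration lowers $f$ by at least $f^0/(Ck^2)$.

**Proof:** We use an even integer $L\ge4$, an integer $Z\ge2$, and positive constants $\eta$ and $B$. These are fixed before the large integer $w$, and all $O(\cdot)$ terms refer to $w\to\infty$, uniformly in $\sigma$. Put

$$N=Lw,\quad K=(L-1)w,\quad R=(p+1)(L-3),\quad D=18\bar\sigma,\quad \kappa=\eta/K^2 .$$

*The network.* One *level* has three parts.

- The ring is a directed cycle with $N$ arcs of delay $(z/w)^p/w$, indexed modulo $N$. The window $W_i$ consists of arcs $i-w+1,\dots,i$.
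- The wheel is a directed cycle with $2K$ arcs of delay $\kappa z$, indexed modulo $2K$. The half $V_i$ consists of arcs $i-K+1,\dots,i$.
- The gates are $2K$ disjoint arcs $G_i$ of delay $\gamma z$, indexed modulo $2K$. The slope $\gamma$ is chosen below.

In both cycles, consecutive arcs are separated by a connector. For each residue modulo $K$ there is a *ring commodity* of demand 1 and a *helper* of demand $D$, each with its own origin and destination. For every integer $i$, connectors create the route $(G_i,W_i)$ for ring commodity $i \bmod K$ and the route $(G_{i+K},V_i)$ for helper $i\bmod K$.

The network consists of levels $\ell=1,\dots,Z$. In level $\ell$, demands are multiplied by $R^\ell$ and each $f_j(z)$ is replaced by $f_j(z/R^\ell)$. We measure flows and prices in the units of the level under discussion, so that all levels look alike. Each ring commodity of level $\ell<Z$ also receives connectors for a *bypass* along arcs $1,\dots,N$ of the ring of level $\ell+1$. It sees the prices of that ring divided by $R$.

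The rings and wheels are the only cycles, and they can be left only toward a destination. Since $W_{i+K}=W_{i-w}$, the $L$ windows of a ring commodity partition its ring. Since $L$ is even, each window is attached to just one of the commodity's two gates. Its simple paths are the bypass and the paths consisting of a gate followed by one or more consecutive windows. A simple path of a helper consists of a gate followed by one or both of its halves.

*The schedule.* In step $i$ of a level, helper $i\bmod K$ moves first and ring commodity $i\bmod K$ moves next. A sweep performs $K$ steps of each level in turn. We claim that after step $i$, for $i-K<r\le i$,

- ring commodity $r \bmod K$ uses only $(G_r,W_r)$;
- helper $r \bmod K$ sends $(D+y_r)/2$ along $(G_{r+K},V_r)$ and $(D-y_r)/2$ along $(G_r,V_{r+K})$.

The case $i=0$ defines $x^0$. To define $y_r$ and $\gamma$, put

$$\mu=e^{B/K^2},\qquad S=\sum_{m=1}^{K-1}(2m-K)\mu^m,\qquad Q=\sigma+(\sigma-1)\mu^K,$$

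$$\gamma=\kappa\Big(\frac SQ-K\Big),\qquad b_0=\frac{\gamma}{(2\sigma-1)(\kappa K+\gamma)},\qquad y_r=9\bar\sigma\mu^{-r}-b_0 .$$

From $\mu^m=1+Bm/K^2+O(K^{-2})$ we get $S=BK/6+O(1)$. Hence

$$K\gamma\to\eta\Big(\frac{B}{6(2\sigma-1)}-1\Big).$$

Given $L$ and $\eta$, choose $B$ so that this limit is $(L-1)\sigma p2^{p+1}$. For large $w$ we then have $0<b_0<1$ and

$$\frac{\sigma p2^p}{w}\le\gamma=O(1/w),\qquad 2\sigma\le y_r\le D\quad\text{for } -K<r\le K^2/B. \tag{3.3}$$

We prove the claim by induction for $i\le K^2/B$. Before step $i$, the only unoccupied windows are $W_i,\dots,W_{i+w-1}$. The ring loads are therefore

$$w-1,\dots,0\ \text{ on }W_i,\qquad 1,\dots,w\ \text{ on }W_{i+w}=W_{i-K},\qquad w\ \text{ elsewhere.} \tag{3.4}$$

*The helper's move.* The move changes the helper's excess on $V_i$ from $-y_{i-K}$ to $y_i$. Prices are thus computed with the excess $\tilde y=\sigma y_i+(\sigma-1)y_{i-K}$. The half $V_{i-m}$ shares $K-m$ arcs with $V_i$, and the ring commodity currently occupies $G_{i+K}$. The price of $(G_{i+K},V_i)$ minus that of the other route is therefore

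$$\kappa\Big[K\tilde y+\sum_{m=1}^{K-1}(K-2m)y_{i-m}\Big]+\gamma(\tilde y+1).$$

The coefficient of $9\bar\sigma\mu^{-i}$ in this expression is $(\kappa K+\gamma)Q-\kappa S=0$. The remaining term is $\gamma-(\kappa K+\gamma)(2\sigma-1)b_0=0$. So the two routes have equal prices.

The prices of the two halves add up to $\eta D$ and differ by $O(1/w)$. Both are positive, so a path through both halves costs more. All cycles have positive price, and the move solves the subproblem.

*The ring commodity's move.* The move is from $(G_{i+K},W_{i+w})$ to $(G_i,W_i)$. By (3.4), prices are computed at loads $m-1+\sigma$ on the new window and $m-\sigma$ on the old one, for $m=1,\dots,w$. By Riemann sums, each of these windows has price $1/(p+1)+O(1/w)$. The new window exceeds the old in price by at most

$$w(2\sigma-1)\frac{p2^{p-1}}{w^2}<\gamma .$$

The new gate is cheaper than the old by $\gamma(y_i+1-2\sigma)\ge\gamma$. Hence the new route is cheaper than the old route.

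Gate prices are $O(1/w)$. Every other window has price 1, and a path through several windows costs at least $2/(p+1)-O(1/w)$. By (3.4) for the next level, the bypass always costs at least

$$\frac{L-2}{R}=\frac1{p+1}+\frac1R .$$

For large $w$ the new route is thus cheapest, and again all cycles have positive price.

*The decrease.* In either move, the flows on two gates change by at least 1. The function $h^S(d)$ remains convex after subtracting $\frac{\sigma\gamma}2\sum d_j^2$, summed over these gates. At its constrained minimizer we therefore have $h^S(d)\le h^S(0)-\gamma=-\gamma$. Since $\sigma\ge1$, convexity gives $F(t+d)-F(t)\le h^S(d)$. Each move lowers $f$ by at least $\gamma$ and is accepted. This completes the induction, which covers $\lfloor K/B\rfloor$ sweeps.

*The values.* A ring arc with load $w$ contributes $1/(p+1)$ to $f$. By (3.4), all these iterates satisfy

$$\frac{(p+1)f}{ZN}\ge1-\frac2L .$$

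For comparison, change $x^0$ by sending every ring commodity below level $Z$ along its bypass. Rings below level $Z$ then have loads at most $K/R$, and ring $Z$ has loads at most $3w$. Each wheel contributes at most $\eta D^2K$, and the gates contribute $O(1)$. Hence

$$\frac{(p+1)f^*}{ZN}\le\frac1\Lambda\Big(\frac{L-1}{L-3}\Big)^{p+1}+\frac{3^{p+1}}Z+(p+1)\eta D^2+O(1/w).$$

Taking $L$ and $Z$ large and $\eta$ small gives (i) for all large $w$.

We have $f^0=O(w)$. Also $f^*=\Omega(w)$, by Jensen's inequality, because the average load on ring $Z$ is at least $Kw/N\ge w/2$ in any feasible solution. Finally, take the largest $w$ for which the number $2ZK$ of commodities is at most $k$. The network has $O(w)$ arcs, and (ii) follows from (3.3). □

### 3.3. THE HEIGHT OF THE PLATEAU

For ordinary BGS the factor $\Lambda$ cannot be increased. The proof applies the accounting used for one greedy pass to several sweeps, with a different starting phase for each arc.

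**Theorem 3.4** For any problem of degree $p$ and any start, $T$ sweeps of ordinary BGS give

$$f\le\Lambda f^*+(p+1)2^{p+1}f^0/T .$$

**Proof:** Let $q(i)$ be the commodity treated at step $i$, and let $z^i$ be its flow in $x^i$. This flow is optimal for its block, even if the step was rejected. Hence

$$\Pi:=\sum_{i=1}^{kT}\langle c(t^i),z^i\rangle\le\sum_{i=1}^{kT}\langle c(t^i),x^*_{q(i)}\rangle . \tag{3.5}$$

Define

$$Y=\sum_j\ \max_{1\le q\le k}\ \sum_{m=0}^{T-1}f_j(t_j^{q+mk}).$$

For $n\ge k$ we have $t^n=z^{n-k+1}+\dots+z^n$, and $t^i$ dominates the partial sum ending at $z^i$. Since $c_j$ is nondecreasing,

$$f_j(t^n_j)\le\sum_{i=n-k+1}^nc_j(t^i_j)z^i_j .$$

Apply this to the terms of $Y$ with $m\ge1$, whose ranges of $i$ are disjoint. For $m=0$ use $t^q\le t^0+t^k$. This gives $Y\le\Pi+2^{p+1}f^0$.

For $z,v\ge0$, convexity gives $c_j(z)v\le zc_j(z)-f_j(z)+f_j(v)$. With $v=(p+1)t_j^*$ we obtain

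$$(p+1)\,c_j(z)\,t^*_j\le pf_j(z)+\Lambda f_j(t_j^*).$$

The right side of (3.5) is at most $\sum_j\max_q\sum_m c_j(t_j^{q+mk})t^*_j$, so $(p+1)\Pi\le pY+T\Lambda f^*$. Therefore $Y\le T\Lambda f^*+(p+1)2^{p+1}f^0$. Choosing $q=k$ for every arc shows that $Y\ge Tf(x^{kT})$. □

## 4. PARALLEL METHODS

### 4.1. TRANSFER OF THE EXAMPLES

**Lemma 4.1** Consider an example of section 3 with $k'\le s/2$ commodities, and an integer $1\le m\le\min\{M,\sigma\}$. Adding $O(k)$ connectors gives a problem with $k$ commodities and the same optimal value, on which the algorithm with scale $\sigma$, with or without lag, reproduces the sweeps of BGS with scale $\sigma/m$. This holds as long as the same steps are accepted.

**Proof:** Split commodity $r$ into $m$ equal copies, each with its own origin joined to the old origin by a connector. Place the copies in group $2r-1$. Fill all other places with commodities confined to isolated connectors. The group preceding an active group changes nothing, so the lag has no effect.

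Under the substitution $d=d'/m$, the subproblem of a copy becomes $1/m$ times the BGS subproblem with scale $\sigma/m$. The $m$ changes thus add up to the BGS step. □

### 4.2. AN UPPER BOUND

**Theorem 4.2** For each $p\ge1$ there are constants $\sigma_p\ge1$ and $C_p$ with the following property. Let $\rho_0=0$, and let $\sigma\ge M$ without lag or $\sigma\ge\sigma_pM$ with lag. For any problem of degree $p$ and any start, after $T$ sweeps

$$f-f^*\le C_p\Big(\frac k\sigma+\sigma\Big)\frac{f^0}T .$$

**Proof:** Below, $C$ denotes constants depending only on $p$, and $\sum'$ runs over the arcs with $p_j\ge1$. For $t\ge0$ put

$$E(t,v)=\sum\nolimits' a_j(t_j+|v_j|)^{p_j-1}v_j^2 .$$

This function is convex in $v$, and $E(t,\lambda v)\le\lambda^2E(t,v)$ for $0\le\lambda\le1$. We have

$$F(t+v)-F(t)-\langle c(t),v\rangle\le pE(t,v), \tag{4.1}$$

$$F(t)-F(t+v)+\langle c(t+v),v\rangle\ge E(t,v)/C . \tag{4.2}$$

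The first inequality follows from $c_j'(z)=a_jp_j|z|^{p_j-1}$. In the second, the term for arc $j$ is $v_j^2\int_0^1\omega\,c_j'(t_j+\omega v_j)\,d\omega$. For at least half of the $\omega\in[0,1]$ we have $|t_j+\omega v_j|\ge(t_j+|v_j|)/12$, as is seen by separating the cases $t_j\ge2|v_j|$ and $t_j<2|v_j|$. This proves (4.2).

*Size of the steps.* Let $P_i=-\sum_qh^S(d_q)\ge0$ be the predicted decrease at minor iteration $i$. Put

$$v^i=t^i-t^{i-1},\qquad e_i=E(u^i,\Delta^i),\qquad \bar e_i=E(t^{i-1},v^i),$$

and let all these quantities vanish for $i\le0$.

Optimality gives $\langle c(u^i+\sigma d_q),d_q\rangle\le0$. By (4.2), $E(u^i,\sigma d_q)\le-C\sigma h^S(d_q)$. Consequently

$$e_i\le\frac1M\sum_qE(u^i,Md_q)\le\frac M{\sigma^2}\sum_qE(u^i,\sigma d_q)\le C\frac M\sigma P_i . \tag{4.3}$$

Without lag, $\bar e_i\le e_i$. With lag, use $t^{i-1}\le u^i+|v^{i-1}|$ and the inequality

$$(\alpha+\beta+\gamma)^{r-1}\gamma^2\le2^{r-1}\big[(\alpha+\gamma)^{r-1}\gamma^2+\beta^{r+1}\big]\qquad(\alpha,\beta,\gamma\ge0,\ r\ge1),$$

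which follows by comparing $\beta$ with $\alpha+\gamma$. This gives

$$\bar e_i\le C(e_i+e_{i-1}). \tag{4.4}$$

*Descent.* Since $\sigma\ge M$, the point $u^i+\Delta^i$ is a convex combination of $u^i$ and the points $u^i+\sigma d_q$. Hence $F(u^i+\Delta^i)-F(u^i)\le-P_i$.

With lag, the true change $F(t^{i-1}+\Delta^i)-F(t^{i-1})$ differs from the left side by at most

$$p\sum\nolimits' a_j\big(u^i_j+|v^{i-1}_j|+|\Delta^i_j|\big)^{p_j-1}|v_j^{i-1}||\Delta_j^i|\le C(\bar e_{i-1}+e_i).$$

By (4.3) and (4.4), this is at most $(P_i+P_{i-1}+P_{i-2})/6$ when $\sigma_p$ is large enough. A rejection replaces a nonnegative change by zero. In all cases, therefore, the quantity $\Phi_i=f(x^i)-f^*+P_i/3+P_{i-1}/6$ satisfies

$$\Phi_i\le\Phi_{i-1}-P_i/2 . \tag{4.5}$$

*The error at the start of a sweep.* Let $n$ be a positive multiple of $s$, and put

$$P=\sum_{i=n-s+1}^{n+s}P_i,\qquad U=t^{n-1}+t^n+t^{n+s}+t^* .$$

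Because flows are nonnegative, $t^i\le U$ for $n-1\le i\le n+s$, and $\sum_q|x^n_{qj}-x^*_{qj}|\le U_j$. Because $f$ never increases, $\sum' a_jU_j^{p_j+1}\le Cf^0$.

Let $u(q)$ be the load used by commodity $q$ in the sweep following $x^n$. For $0<\lambda\le1$, the step $\lambda(x_q^*-x_q^n)/\sigma$ is feasible for its subproblem. By (4.1),

$$\lambda\langle c(u(q)),x^n_q-x_q^*\rangle\le-\sigma h^S(d_q)+p\lambda^2E(u(q),x_q^*-x_q^n).$$

The values of $E$ on the right sum to at most $\sum' a_j(2U_j)^{p_j-1}U_j^2\le Cf^0$. Thus

$$\sum_q\langle c(u(q)),x_q^n-x_q^*\rangle\le\sigma P/\lambda+C\lambda f^0 . \tag{4.6}$$

Replacing every $u(q)$ by $t^n$ changes the left side by at most

$$\sum_{i=n}^{n+s-1}\sum_jU_j\,\big|c_j(t_j^i)-c_j(t_j^{i-1})\big|\ \le\ C\sum_{i=n}^{n+s-1}\sqrt{f^0\bar e_i}\ \le\ C\sqrt{f^0\,\frac{sM}\sigma\,P}.$$

The first inequality uses $|c_j(t^i_j)-c_j(t_j^{i-1})|\le pa_j(t_j^{i-1}+|v^i_j|)^{p_j-1}|v^i_j|$ and the Cauchy-Schwarz inequality over the arcs with $p_j\ge1$. The second uses the Cauchy-Schwarz inequality over $i$ and our bounds on $\bar e_i$ and $e_i$.

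By convexity, $f(x^n)-f^*\le\langle c(t^n),t^n-t^*\rangle$. Take $\lambda=\sqrt{\sigma P/f^0}$ in (4.6), or let $\lambda\to0$ if $P=0$. Since $sM=k$, we obtain

$$\big(f(x^n)-f^*\big)^2\le C(\sigma+k/\sigma)f^0P .$$

If this choice of $\lambda$ exceeds 1, the same inequality follows from $f(x^n)\le f^0$.

*The recursion.* We have $\Phi_{n+s}\le f(x^n)-f^*+P$. By (4.5), $P\le2(\Phi_{n-s}-\Phi_{n+s})\le2f^0$. Hence $\phi_m:=\Phi_{2ms}$ satisfies

$$\phi_{m+1}^2\le\Gamma(\phi_m-\phi_{m+1}),\qquad \Gamma:=C(\sigma+k/\sigma)f^0\ge\phi_0 .$$

While these numbers are positive, $1/\phi_{m+1}-1/\phi_m\ge1/(2\Gamma)$. This follows from the recursion if $\phi_{m+1}\ge\phi_m/2$, and from $\phi_m\le\Gamma$ otherwise. So $\phi_m\le2\Gamma/(m+2)$, and $m=\lfloor T/2\rfloor$ gives the theorem. □

### 4.3. THE WORST-CASE RATE

**Theorem 4.3** Let $k\ge2k_0$ and $T\ge1$, and let $\rho_0$ and $\sigma$ be as in Theorem 4.2. The supremum of $(f-f^*)/f^0$ after $T$ sweeps, over all problems of degree $p$ with $k$ commodities and all starts, is

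$$\Theta\Big(\min\Big\{1,\ \frac{k/\sigma+\sigma}{T}\Big\}\Big),$$

with constants depending only on $p$. The lower bound holds with linear delays, $O(k)$ arcs and $f^0\le2f^*$.

**Proof:** The upper bound follows from Theorem 4.2 and $f\le f^0$. For the lower bound there are two cases.

**Case 1:** ($s\ge2k_0$.) Apply Lemma 4.1 with $m=M$ to the example of Lemma 3.1 with $\lfloor s/2\rfloor$ commodities and scale $\sigma/M$. This gives an error of order $\min\{1,k/(\sigma T)\}$. Applying it with $m=1$ to Lemma 3.2 gives order $\min\{1,\sigma/T\}$. The larger of the two proves the claim.

**Case 2:** ($s<2k_0$.) Now $M\ge2$ and $k/\sigma\le s<2k_0\sigma$, so only the term $\sigma/T$ matters. Put both commodities of Lemma 3.2 in one group, and confine all others to isolated connectors. □

The table gives the resulting orders of work for a sufficiently small error $\varepsilon$.

| Method | Group size | $\sigma$ | Sweeps | Minor iterations |
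|---|---|---|---|---|
| ordinary BGS | $1$ | $1$ | $k/\varepsilon$ | $k^2/\varepsilon$ |
| PBGS | $M$ | $\sigma_pM$ | $(k/M+M)/\varepsilon$ | $(k^2/M^2+k)/\varepsilon$ |
| PBJ | $k$ | $k$ | $k/\varepsilon$ | $k/\varepsilon$ |

Measured in worst-case minor iterations, the speedup of PBGS over ordinary BGS is of order $M^2$ up to $M=\sqrt k$. Further processors gain at most a constant factor. One factor $M$ of this speedup is due to the scale factor: BGS with $\sigma=\sqrt k$ also needs only order $\sqrt k/\varepsilon$ sweeps. No choice of $M$ and $\sigma$ covered by the theorem improves on that order.

### 4.4. THE RATIO CHECK

**Theorem 4.4** Let $p\ge1$, $0<\delta<1$ and $\bar\sigma\ge1$. There is a constant $C=C(p,\delta,\bar\sigma)$ with the following property. Let $1\le\sigma\le\bar\sigma M$ and $\rho_0\ge0$, and suppose that

$$T_0:=\min\{k/M,\ \rho_0^{-1/2}\}\ge C .$$

Then there is a problem of degree $p$ with $k$ commodities and at most $Ck$ arcs, and a start with $f^0\le Cf^*$, on which $f\ge(\Lambda-\delta)f^*$ throughout the first $\lfloor T_0/C\rfloor$ sweeps, with or without lag.

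**Proof:** Put $m=\min\{M,\lfloor\sigma\rfloor\}$, so that $1\le\sigma/m\le\max\{2,\bar\sigma\}$. Let $C_1\ge1$ be the constant of Theorem 3.3 for this range of scales. Apply that theorem with scale $\sigma/m$ and with

$$k'=\Big\lfloor \frac{T_0}{2\sqrt{(p+1)C_1}}\Big\rfloor\le \frac s2$$

in place of $k$, and transfer the example by Lemma 4.1. Each step of an active group lowers $f$ by at least $f^0/(C_1k'^2)>\rho_0(p+1)f^0$. By (2.1) it passes the ratio check. The plateau therefore lasts $\lfloor k'/C_1\rfloor$ sweeps. □

**Remarks**

The thresholds allowed in [Chen and Meyer 87] are $0<\rho_0<M/k$. For every one of them the plateau lasts $\Omega(\sqrt{k/M})$ sweeps. In their PBGS, a group's trust region shrinks only when that group is rejected, which never happens to an active group here. Trust regions that are initially large enough thus leave the example unchanged.

Now let $\rho_0=0$ and $f^0=O(f^*)$. Theorem 4.2 shows that the duration $k/M$ has the largest possible order, both for ordinary BGS and for PBGS with $\sigma=\sigma_pM$ and $M\le\sqrt k$. For ordinary BGS, Theorem 3.4 completes the description. It reaches the ratio $\Lambda+\delta$ in a number of sweeps independent of $k$, may need order $k$ sweeps to reach $\Lambda-\delta$, and reaches $1+\delta$ within order $k$ sweeps.

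## 5. DIRECTIONS FOR FURTHER RESEARCH

### 5.1. ORDERS AND STARTING POINTS

Our examples depend on the order of the commodities. We do not know the worst-case rate when one random order is drawn at the start and then kept. We also do not know whether a plateau of height $\Lambda$ and length proportional to $k$ can follow a greedy loading of the empty network.

### 5.2. ADAPTIVE PARAMETERS

The barrier of $\sqrt k/\varepsilon$ sweeps is proved for a fixed scale factor, and a factor that changes between sweeps might break it. For positive thresholds, Theorem 4.4 gives only a lower bound. It remains open whether a threshold near $1/k$, with a suitable trust region rule, brings ordinary BGS down to order $\sqrt k$ sweeps for a fixed accuracy.
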